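\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}

\begin{document}

\title[Locating a nonzero component via Huffman codes]{Locating a nonzero component via Huffman codes: the additive threshold is $4/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the average number of adaptive samples needed to locate one nonzero component of a nonzero random vector whose support has a known distribution. We assume that nonzero components do not cancel, and that each sample is used only through whether it vanishes. We prove that a greedy ordering followed by Huffman's algorithm gives binary sampling vectors whose average number is within $4/e=1.4715\ldots$ of the optimum, for every distribution. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time construction achieves $4/e-\epsilon$, even when the sparsity is bounded by a polynomial in $1/\epsilon$.
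\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a random vector in $\R^n$ with at least one and at most $s$ nonzero components, and suppose that the distribution $P$ of its support is known. In adaptive sampling, an instance $x$ of $X$ is observed through inner products $\langle a,x\rangle$, and each $a$ may depend on the earlier answers. Aldroubi, Wang and Zarringhalam \cite{AWZ08} proposed to recover $x$ one component at a time, using binary vectors $a$ attached to a Huffman tree. Their basic step locates one nonzero component. It assumes that nonzero components do not cancel, and it uses a sample only through whether it vanishes. For $s=1$ the step is optimal among such procedures. For $s>1$ they point out that it need not be optimal, and they state the bound $\log n+1$ for its average cost. We ask how close to the optimum this step can be brought by an efficient construction.

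Some related work belongs to group testing. Garey and Hwang \cite{GH74} found optimal procedures for isolating one defective among independent items. Huffman trees have been used to find all defectives when the items are independent \cite{LCHKJ14,KJP14}, and entropy bounds for finding all defectives under arbitrary correlations appear in \cite{NSS24}. The entropy of the support is not the right benchmark for finding one component, since the search is free to choose which component it reports.

The closest earlier work is on minimum entropy set cover, introduced by Halperin and Karp \cite{HK05}. In our language, one selects an index from each possible support so that the selected index has the least entropy. Cardinal, Fiorini and Joret \cite{CFJ08a} proved that the greedy selection is within $\log e=1.4427\ldots$ of this minimum, and that $\log e-\epsilon$ is NP-hard. Passing from entropy to the length of a code, their theorem gives a search within $1+\log e$ samples of the optimum. Gallager's redundancy bound \cite{Gal78} lowers this to about $1.53$ when all probabilities are small. On the other side, a gap in entropy cannot give hardness beyond $\log e$. The same loss occurs when entropy is used as a proxy for length in one-shot lossy compression, see e.g.\ \cite{PR71,Kos26}.

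We work with the code lengths themselves and close this gap. Under the two conditions above, a greedy ordering followed by the ordinary Huffman algorithm is within $4/e$ samples of the best strategy, even one that may ask arbitrary yes/no questions (Theorem \ref{upper}). There is no error term, and no probability is required to be small. Achieving $4/e-\epsilon$ is NP-hard once $s$ exceeds a fixed power of $1/\epsilon$, and a positive additive loss is unavoidable already for $s=2$ unless $\mathrm P=\mathrm{NP}$ (Theorems \ref{lower} and \ref{two}). For each fixed $s$, a randomized algorithm does strictly better than $4/e$ (Theorem \ref{fixed}), so the sparsity in the lower bound has to grow. We also show that the tree of \cite{AWZ08} can take $s/3$ samples on average where one suffices. In particular, the bound $\log n+1$ of \cite[Theorem 3.6]{AWZ08} does not hold for that tree. It does hold for ours.

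Section \ref{NP} fixes the model and recalls two hardness results. Section \ref{search} reduces the search to a choice of code lengths. The upper bound is proved in Section \ref{greedy}, the lower bounds in Section \ref{hard}, and the bound for fixed sparsity in Section \ref{sparse}. Section \ref{Ex} contains two examples.

\section{Notation and preliminaries}\label{NP}

\subsection{Sparse random vectors}
\begin{enumerate}
\item We write $\Omega=\{1,\dots,n\}$, and $S\subset\Omega$ for the support of $X$. For $\Lambda\subset\Omega$ we put $P_\Lambda=\Pr(S=\Lambda)$ and $q_\Lambda=\Pr(S\cap\Lambda\ne\emptyset)$. We call $P$ \emph{$s$-sparse} if $|S|\le s$ almost surely.
\item We assume throughout that, almost surely, $S\neq\emptyset$ and $\sum_{i\in\Lambda}X_i\ne0$ for every $\Lambda$ that meets $S$. This holds, for instance, if $X$ is nonzero and nonnegative. With $\chi_\Lambda$ the characteristic vector of $\Lambda$, the sample $\langle\chi_\Lambda,x\rangle$ is then nonzero exactly when $\Lambda$ meets $S$.
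\item When $P$ is the input of an algorithm, it is given as the list of possible supports with their rational probabilities.
\end{enumerate}

\subsection{Trees and codes}
\begin{enumerate}
\item A \emph{strategy} is a finite binary tree with a yes/no question about $x$ at each internal node and an index at each leaf, such that the index reached belongs to $S$ almost surely. Its \emph{cost} is the average number of questions asked. The least cost of a strategy is denoted by $L^*(P)$. Randomization cannot lower it.
\item A \emph{sampling strategy} asks only questions of the form ``is $\langle\chi_\Lambda,x\rangle\ne0$?''.
\item A \emph{length vector} has entries $\ell_i\in\{0,1,2,\dots\}\cup\{\infty\}$ and satisfies Kraft's inequality $\sum_i2^{-\ell_i}\le1$. For a nonnegative vector $g$, we let $h(g)$ be the minimum of $\sum_jg_j\ell_j$ over length vectors, with $0\cdot\infty=0$. Huffman's algorithm finds a minimizer \cite{CT91}.
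\end{enumerate}

\subsection{Two hardness results}\label{known}
\begin{enumerate}
\item A \emph{label cover} instance consists of a biregular bipartite graph with parts $U,V$, finite sets $A,B$, and a map $\pi_e:A\to B$ for each edge $e$. Labelings $\alpha:U\to A$ and $\beta:V\to B$ satisfy $e=uv$ if $\pi_e(\alpha(u))=\beta(v)$. The \emph{value} is the largest fraction of edges that can be satisfied. There is a constant $c$ such that, for each fixed $0<\delta\le1/2$, it is NP-hard to distinguish value $1$ from value at most $\delta$, on instances with $|A|,|B|\le\delta^{-c}$ \cite{ALMSS98,Raz98,Fei98}.
\item There are constants $\nu$ and $\rho>0$ such that, given an integer $w$ and a graph with $k$ vertices and degrees at most $\nu$, it is NP-hard to distinguish whether the maximum cut has at least $w$ or at most $w-\rho k$ edges \cite{PY91,ALMSS98}.
\end{enumerate}

\subsection{Other notation}
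The symbol $\log$ denotes the logarithm to base $2$. We put $\kappa_r=0$ for integers $r<0$, and $\kappa_r=1+(r-1)\ln2>0$ for $r\ge0$. For $r\ge 0$ we have $e^{-\kappa_r}=(2/e)2^{-r}$, and
\begin{equation}\label{kappa}
\sum_{r\ge0}2^{-r-1}\kappa_r=1,\qquad \sum_{r\ge0}e^{-\kappa_r}=\sum_{r\ge0}\kappa_re^{-\kappa_r}=\frac4e .
\end{equation}
This one sequence drives both the upper and the lower bound.

\section{Theory}

\subsection{Sampling strategies from code lengths}\label{search}
For a length vector $\ell$, let $\Lambda_d=\{i:\ell_i\le d\}$ and
\begin{equation}\label{cost}
C(\ell)=\E\min_{i\in S}\ell_i=\sum_{d\ge0}(1-q_{\Lambda_d}).
\end{equation}
When $C(\ell)<\infty$, we define a sampling strategy $T_\ell$ as follows. List the indices of finite length in order of nondecreasing length, and give them consecutive subintervals of $[0,1)$ of sizes $2^{-\ell_i}$, starting from $0$. These intervals are dyadic. They therefore define a binary tree whose leaves appear from left to right in the listed order, with $i$ at depth $\ell_i$. Contract the nodes that have one child. At each internal node, sample $\chi_\Lambda$, where $\Lambda$ is the set of leaves of the left subtree, and go left if and only if the sample is nonzero. This is the familiar search for the first defective in a list.

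\begin{lemma}\label{formula}
If $C(\ell)<\infty$, then $T_\ell$ is a strategy of cost at most $C(\ell)$. Moreover $L^*(P)=\min_\ell C(\ell)$, and some minimizer has all its finite entries below $n$.
\end{lemma}

\begin{proof}
The leftmost leaf belonging to $S$ always stays below the current node, so $T_\ell$ ends there. The depth of this leaf is at most $\min_{i\in S}\ell_i$.

Conversely, given any strategy, let $\ell_i$ be the least depth of a leaf labeled $i$, or $\infty$ if there is none. This is a length vector. A run that ends with $i\in S$ asks at least $\ell_i$ questions, so the cost is at least $C(\ell)$. Finally, replacing the finite entries of $\ell$ by the depths in $T_\ell$ makes them smaller than $n$ and does not increase $C(\ell)$.
\end{proof}

Thus arbitrary yes/no questions are no better than the samples attached to a single tree. The difficulty lies in finding the tree.

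\subsection{A Huffman tree within $4/e$ of the optimum}\label{greedy}

\begin{algo}\label{alg}\mbox{}
\begin{enumerate}
\item Start with $\Lambda=\emptyset$ and $m=0$.
\item While $q_\Lambda<1$: increase $m$ by one, choose $i_m$ maximizing $q_{\Lambda\cup\{i_m\}}$, put $g_m=q_{\Lambda\cup\{i_m\}}-q_\Lambda$, and add $i_m$ to $\Lambda$.
\item Give $i_1,\dots,i_m$ the lengths of a Huffman code for $(g_1,\dots,g_m)$, in nondecreasing order. Give all other indices length $\infty$.
\item Output $T_\ell$.
\end{enumerate}
\end{algo}

\begin{remark}\label{rem}\mbox{}
\begin{enumerate}
\item[(i)] The algorithm sees $P$ only through at most $n^2$ values $q_\Lambda$.
\item[(ii)] The number $g_j$ is the probability that $i_j$ is the first of $i_1,\dots,i_m$ to lie in $S$. The gain from adding a given index can only fall as $\Lambda$ grows, so $g_1\ge\dots\ge g_m>0$. Hence the cost is $C(\ell)=h(g)\le\lceil\log n\rceil$.
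\item[(iii)] For $s=1$ the algorithm produces the usual Huffman code, which is optimal.
\end{enumerate}
\end{remark}

The first lemma is the usual property of the greedy rule. Inequalities of this kind underlie the entropy bounds in \cite{HK05,CFJ08a,Com22}.

\begin{lemma}\label{dom}
Let $\sigma(S)\in S$ be any selection rule and let $p_i=\Pr(\sigma(S)=i)$. Then
\begin{equation}\label{FG}
G(u):=\sum_{j:\,g_j\le u}g_j\ \le\ F(u):=\sum_i\min\{p_i,u\}\qquad(u\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Suppose $G(u)>0$, and let $j$ be the first index with $g_j\le u$. The event $E$ that $S$ misses $i_1,\dots,i_{j-1}$ has probability $G(u)$. By the choice of $i_j$, we have $\Pr(E,\ i\in S)\le g_j\le u$ for every $i$. Hence $\Pr(E,\ \sigma(S)=i)\le\min\{p_i,u\}$, and we sum over $i$.
\end{proof}

The next lemma is the main step. Lagrangian duality gives the constant $4/e$ for fractional codes. Rounding to a true code causes a loss, and we show that this loss is always paid for by the area between the concave function $F$ and the step function $G$.

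\begin{lemma}\label{key}
If two finite probability vectors $g$ and $p$ satisfy \eqref{FG}, then $h(g)\le h(p)+4/e$.
\end{lemma}

\begin{proof}
Discard the zero entries, and let $m$ be the number of entries of $g$. If $m=1$ then $h(g)=0$, so assume $m\ge2$.

\smallskip
\emph{Step 1: a code for $g$.} We use the coin collector description of codes due to Larmore and Hirschberg \cite{LH90}. Give each pair $(j,d)$, with $1\le j\le m$ and $d\ge0$, the weight $2^{-d-1}$. Call a finite set $R$ of pairs \emph{admissible} if the pairs outside $R$ have total weight at most $1$. If $R$ contains $r_j$ pairs with first entry $j$, then the other pairs with first entry $j$ weigh at least $2^{-r_j}$. So for admissible $R$ the numbers $r_j$ form a length vector, and
\[
h(g)\le c(R):=\sum_{(j,d)\in R}g_j .
\]

Put pairs into $R$ in nondecreasing order of $g_j2^{d+1}$, and stop as soon as $R$ is admissible. Let $(j_0,d_0)$ be the last pair, and put
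\[
\theta=g_{j_0},\qquad \lambda=\theta2^{d_0+1},\qquad \theta_d=\lambda2^{-d-1}.
\]
The weight outside $R$ is $1-\beta2^{-d_0-1}$ for some $0\le\beta<1$. Pairs in $R$ satisfy $g_j\le\theta_d$, and pairs outside $R$ satisfy $g_j\ge\theta_d$. Therefore
\begin{equation}\label{cR}
c(R)=M+\beta\theta,\qquad\text{where } M=\sum_{j,d}\min\{g_j,\theta_d\}-\lambda .
\end{equation}

\smallskip
\emph{Step 2: comparison with $p$.} For $t>0$, direct integration gives
\begin{align*}
\int_t^\infty G(u)\frac{t}{u^2}\,du&=\sum_j\min\{g_j,t\},\\
\int_t^\infty\min\{p_i,u\}\frac{t}{u^2}\,du&=\min_{K\ge0}\,(p_ie^{-K}+tK).
\end{align*}
Let $\ell$ be an optimal length vector for $p$. Take $t=\theta_d$, and bound the last minimum by its value at $K=\kappa_{d-\ell_i}$. By \eqref{kappa},
\[
\sum_{d\ge0}\big(p_ie^{-\kappa_{d-\ell_i}}+\theta_d\kappa_{d-\ell_i}\big)=p_i\Big(\ell_i+\frac4e\Big)+\lambda2^{-\ell_i}.
\]
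Put $D=F-G\ge0$. Summing over $i$ and using Kraft's inequality, we obtain
\[
M+\Delta\le h(p)+\frac4e,\qquad\text{where }\Delta=\sum_{d\ge0}\int_{\theta_d}^\infty D(u)\frac{\theta_d}{u^2}\,du .
\]
It remains to prove that $h(g)\le M+\Delta$. This statement is homogeneous, and we will no longer use the fact that $g$ and $p$ sum to one. Dividing both vectors by $\theta$, we may assume $\theta=1$.

\smallskip
\emph{Step 3: a lower bound for $\Delta$.} For $0<u\le1$, the sum of those $\theta_d$ that are smaller than $u$ is $W(u)$, the least of the numbers $1,\frac12,\frac14,\dots$ that is at least $u$. Thus
\[
\Delta\ge\int_0^1D(u)\frac{W(u)}{u^2}\,du .
\]
Let $a<b$ be consecutive members of $\{0,g_1,\dots,g_m\}\cap[0,1]$, a set which contains $0$ and $1$. The function $G$ is constant on $[a,b)$ and jumps by at least $b$ at $b$. Since $F$ is concave and $F\ge G$, we have $D(u)\ge b(u-a)/(b-a)$ on $(a,b)$. We claim that
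\begin{equation}\label{gap}
\int_a^bD(u)\frac{W(u)}{u^2}\,du\ge\int_a^b\frac{W(u)}{2u}\,du .
\end{equation}
For $a=0$ this is clear. For $a>0$, the function $\phi(u)=b(u-a)/(b-a)-u/2$ is increasing and vanishes at some $u_0\in(a,b)$. Since $W$ is nondecreasing, $W(u)\phi(u)\ge W(u_0)\phi(u)$. Also
\[
\int_a^b\frac{\phi(u)}{u^2}\,du=\frac{a+b}{2(b-a)}\ln\frac ba-1\ge0,
\]
because the logarithmic mean is at most the arithmetic mean. This proves \eqref{gap}. Summing over the intervals gives
\begin{equation}\label{base}
\Delta\ge\sum_{r\ge0}2^{-r}\,\frac{\ln2}2=\ln2>\frac23 .
\end{equation}

\smallskip
\emph{Step 4: rounding.} If $\beta\le2/3$, then \eqref{cR} and \eqref{base} finish the proof. So assume $\beta>2/3$. The weight outside $R$ can then be increased by $2^{-d_0-2}$ without losing admissibility. We consider two cases.

Case (1): some $g_j$ lies in $[\frac13,\frac23]$. If $(j,d_0+1)\in R$, delete it from $R$. Otherwise insert it into $R$ and delete $(j_0,d_0)$. Either change adds $2^{-d_0-2}$ to the weight outside $R$, and it lowers $c(R)$ by $g_j$ or by $1-g_j$. Hence $h(g)\le M+\beta-\frac13<M+\Delta$.

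Case (2): no $g_j$ lies in $[\frac13,\frac23]$. Let $\gamma$ be the largest member of $\{0,g_1,\dots,g_m\}$ below $\frac13$. If $\gamma=g_j>0$, then $g_j<\frac12=\theta_{d_0+1}$, so $(j,d_0+1)$ lies in $R$ and we may delete it. Whether or not $\gamma=0$, we get $h(g)\le M+1-\gamma$. We will show that $\Delta\ge1-\gamma$.

By \eqref{gap} and $W(u)\ge u$, the interval $(0,\gamma)$ contributes at least $\gamma/2$. Let $\mathcal J=\{j:\frac23<g_j\le1\}$. The chord of $F$ over $[\gamma,1]$ gives
\[
D(u)\ge\sum_{j\in\mathcal J}g_j\Big(\frac{u-\gamma}{1-\gamma}-\mathbf 1_{\{u\ge g_j\}}\Big)\qquad(\gamma<u<1).
\]
The function $(u-\gamma)W(u)/u^2$ is negative before $\gamma$ and positive after it, so
\[
\int_\gamma^1(u-\gamma)\frac{W(u)}{u^2}\,du\ge\int_{1/4}^1(u-\gamma)\frac{W(u)}{u^2}\,du=\frac32\ln2-2\gamma\ge1-2\gamma .
\]
Since $\gamma<\frac13$, we have $(1-2\gamma)/(1-\gamma)\ge1-\frac32\gamma$. Since $W=1$ on $(\frac12,1]$, it follows that
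\[
\int_\gamma^1D(u)\frac{W(u)}{u^2}\,du\ge\sum_{j\in\mathcal J}g_j\Big(1-\frac32\gamma-\Big(\frac1{g_j}-1\Big)\Big).
\]
Every term is nonnegative, because $1-\frac32\gamma\ge\frac12\ge1/g_j-1$. The term $j=j_0$ equals $1-\frac32\gamma$. Adding the contribution of $(0,\gamma)$ gives $\Delta\ge1-\gamma$.
\end{proof}

\begin{theorem}\label{upper}
For every $P$, Algorithm \ref{alg} produces a sampling strategy of cost at most $\min\{L^*(P)+4/e,\ \lceil\log n\rceil\}$.
\end{theorem}

\begin{proof}
Let $\ell$ minimize $C(\ell)$, let $\sigma(S)$ be an index of least length in $S$, and let $p$ be its distribution. By Lemma \ref{formula}, $h(p)\le\sum_ip_i\ell_i=L^*(P)$. Lemmas \ref{dom} and \ref{key} give $h(g)\le L^*(P)+4/e$, and Remark \ref{rem}(ii) completes the proof.
\end{proof}

\subsection{The constant cannot be lowered}\label{hard}
We first turn a bound on the probabilities $q_\Lambda$ into a bound on the cost.

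\begin{lemma}\label{dual}
Let $J,k,L$ be positive integers with $2^L\le(1+2^{-J})k$, and let $t=4^J$. Suppose that $\ell$ is a length vector and that each $\Lambda=\Lambda_d$ satisfies
\begin{equation}\label{miss}
1-q_\Lambda\ge\max\{1-K,\ e^{-K}-4K/t\},\qquad\text{where }K=|\Lambda|/k .
\end{equation}
Then $C(\ell)\ge L+4/e-O(J2^{-J})$, with an absolute implied constant.
\end{lemma}

\begin{proof}
Put $K_d=|\Lambda_d|/k$ and $\mu_d=(2/e)2^{L-d}$. Since $\sum_d|\Lambda_d|2^{-d-1}=\sum_i2^{-\ell_i}\le1$, we have
\[
\sum_{d\ge0}\mu_dK_d\le\frac4e\cdot\frac{2^L}k\le\frac4e(1+2^{-J}).
\]
For $d<L$ we have $\mu_d>1$, so $1-q_{\Lambda_d}\ge1-\mu_dK_d$. For $d=L+r$ with $0\le r<J$ we have $\mu_d=e^{-\kappa_r}$ and $4/t\le3\cdot2^{-J}\mu_d$. The tangent to $e^{-K}$ at $\kappa_r$ then gives
\[
1-q_{\Lambda_d}\ge e^{-\kappa_r}(1+\kappa_r)-(1+3\cdot2^{-J})\mu_dK_d .
\]
Summing in \eqref{cost}, we obtain
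\[
C(\ell)\ge L+\sum_{r=0}^{J-1}e^{-\kappa_r}(1+\kappa_r)-\frac4e(1+3\cdot2^{-J})(1+2^{-J}).
\]
By \eqref{kappa}, the sum over $r$ is $8/e-O(J2^{-J})$.
\end{proof}

The set system in the next proof is a form of Feige's construction for maximum coverage \cite{Fei98}, which also underlies \cite{FLT04,CFJ08a}. We include its analysis because we need bounded sparsity and an error proportional to $|\Lambda|$.

\begin{theorem}\label{lower}
There is a constant $c_0$ with the following property. Fix $0<\epsilon\le1/2$ and $s\ge\epsilon^{-c_0}$. Given an $s$-sparse $P$ and an integer $L$, it is NP-hard to distinguish
\[
L^*(P)\le L\qquad\text{from}\qquad L^*(P)>L+\frac4e-\epsilon .
\]
\end{theorem}

\begin{proof}
Choose $J=O(\log(1/\epsilon))$ so that the error in Lemma \ref{dual} is less than $\epsilon$. Put $t=4^J$, and take a label cover instance with $\delta=t^{-8}$. Let $L$ be the least integer with $2^L\ge(2^J+1)|U|$, and replace the instance by $\lfloor2^L/|U|\rfloor$ disjoint copies of itself. The value is unchanged, and the new size $k=|U|$ satisfies $k\le2^L\le(1+2^{-J})k$.

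The coordinates of the signal are the elements of $U\times A$. Choose a uniform $v\in V$, independent uniform edges $e_j=u_jv$ at $v$ for $j=1,\dots,t$, and an independent uniform function $z:B\to\{1,\dots,t\}$. Put
\[
S=\bigcup_{j=1}^t\big\{(u_j,a):z(\pi_{e_j}(a))=j\big\},\qquad X=\chi_S .
\]
Then $|S|\le t|A|\le t^{1+8c}$, which is at most $\epsilon^{-c_0}$ for a suitable $c_0$. For fixed $\epsilon$, the distribution can be listed in polynomial time. Each $e_j$ is a uniform edge and each $u_j$ is uniform in $U$. Hence every coordinate lies in $S$ with probability at most $t\cdot\frac1k\cdot\frac1t=\frac1k$.

Suppose that the value is $1$, with labelings $\alpha,\beta$. For $j=z(\beta(v))$ we have $(u_j,\alpha(u_j))\in S$. So the $k$ coordinates $(u,\alpha(u))$ meet every support. Giving them length $L$ shows that $L^*(P)\le L$. In particular, if an empty $S$ occurs in the list, then the value is not $1$, and the reduction outputs a fixed instance of the second kind instead.

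Now suppose that the value is at most $\delta$. By Lemmas \ref{formula} and \ref{dual}, it suffices to prove \eqref{miss} for every $\Lambda\subset U\times A$. The union bound gives $1-q_\Lambda\ge1-K$. If $K<1/t$, then $1-K\ge e^{-K}-K^2\geq e^{-K}-K/t$ and we are done. So assume $K\ge1/t$.

Let $A_u=\{a:(u,a)\in\Lambda\}$ and $B_j=\pi_{e_j}(A_{u_j})$, so that $\E|A_{u_j}|=K$. The set $S$ misses $\Lambda$ exactly when $z(b)\ne j$ for all $j$ and all $b\in B_j$. Let $E$ be the event that two of the sets $B_j$ intersect. For edges outside $E$, the conditional probability that $S$ misses $\Lambda$ is $(1-1/t)^{\sum_j|B_j|}$. Since $|B_j|\le|A_{u_j}|$, Jensen's inequality gives
\[
1-q_\Lambda\ge(1-1/t)^{tK}-\Pr(E)\ge e^{-K}-2K/t-\Pr(E).
\]

Put $N=t^2$. By Markov's inequality, some $|A_{u_j}|$ exceeds $N$ with probability at most $tK/N=K/t$. For $j\ne j'$, let $\eta$ be the probability that $B_j\cap B_{j'}\neq\emptyset$ and $|A_{u_j}|,|A_{u_{j'}}|\le N$. Label each $u$ by a uniform element of $A_u$. Independently, label each $v$ by $\pi_{e'}(a')$, where $e'=u'v$ is a uniform edge at $v$ and $a'$ is uniform in $A_{u'}$. When a set is empty, use any label. These labelings satisfy an expected fraction at least $\eta/N^2$ of the edges, so $\eta\le N^2\delta$. Therefore
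\[
\Pr(E)\le K/t+t^2N^2\delta=K/t+t^{-2}\le2K/t ,
\]
and \eqref{miss} follows.
\end{proof}

\begin{corollary}\label{threshold}
If $\mathrm P\ne\mathrm{NP}$, then $4/e$ is the least constant $\tau$ for which a deterministic polynomial time algorithm produces, for every $P$, a sampling strategy of cost at most $L^*(P)+\tau$.
\end{corollary}

\begin{proof}
Theorem \ref{upper} gives $\tau=4/e$. The cost of a given sampling strategy can be computed by running it on each listed support. A smaller $\tau$ would therefore decide the problem in Theorem \ref{lower} for small $\epsilon$.
\end{proof}

\begin{remark}\mbox{}
\begin{enumerate}
\item[(i)] The lower bound also applies to procedures that never write down the tree, provided they run in polynomial time on each signal $\chi_S$. It applies equally to any other yes/no measurements, such as signs of inner products with real vectors.
\item[(ii)] Suppose that a source symbol may be reproduced by any element of a set $S$, for example by any point within a prescribed distortion. Then $\min_\ell C(\ell)$ is the least average length of a prefix code for this task. So $4/e$ bits is also the threshold for designing one-shot lossy prefix codes with a guaranteed distortion, when the finite source and the sets $S$ are listed explicitly.
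\end{enumerate}
\end{remark}

The exact optimality of Huffman's algorithm for $s=1$ is lost as soon as $s=2$. For the entropy objective, exact minimization with $s=2$ was shown to be NP-hard in \cite{CFJ08b}.

\begin{theorem}\label{two}
There is a constant $\epsilon_0>0$ such that it is NP-hard to approximate $L^*(P)$ within an additive error $\epsilon_0$ for $2$-sparse $P$.
\end{theorem}

\begin{proof}
Take a graph with $k$ vertices as in Section \ref{known}(2), and let $L$ be the least integer with $2^{L+1}\ge3k$. Use two coordinates $v^+,v^-$ for each vertex $v$, and $2^{L+1}-3k<3k$ extra coordinates. Give weight $3$ to every singleton and to every pair $\{v^+,v^-\}$. For each edge $uv$, give weight $1/\nu$ to $\{u^+,v^+\}$ and to $\{u^-,v^-\}$. The total weight $Z$ is at most $19k$, and $P$ is obtained by dividing by $Z$.

Call $\ell$ \emph{standard} if $v^+,v^-$ have lengths $L,L+1$ in some order for every $v$, and the extra coordinates have length $L+1$. A standard vector satisfies Kraft's inequality with equality, and it encodes a cut. Its cost is
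\[
C(\ell)=C_0+\frac{\text{number of uncut edges}}{\nu Z},
\]
where $C_0$ is easily computed and does not depend on the cut. If some standard vector is optimal, then the gap $\rho k$ for cuts becomes a gap of at least $\rho/(19\nu)$ for $L^*(P)$, which proves the theorem.

To see that some standard vector is optimal, consider
\[
\Psi(\ell)=ZC(\ell)+2^{L+3}\Big(\sum_i2^{-\ell_i}-1\Big)
\]
for arbitrary vectors of nonnegative integers. (Infinite lengths give infinite cost.) We have $\Psi\le ZC$ on length vectors, with equality on standard ones. So it suffices to show that any vector can be made standard without increasing $\Psi$.

Let $v^+,v^-$ have lengths $L+a$ and $L+b$ in some order, with $a\le b$. Apart from a constant and the edge terms, they contribute $(6a+8\cdot2^{-a})+(3b+8\cdot2^{-b})$ to $\Psi$. The first bracket takes the values $10,8,10$ at $a=-1,0,1$, and the second takes the values $8,7,8$ at $b=0,1,2$. By convexity, resetting $(a,b)$ to $(0,1)$ lowers their sum by at least $|a|+|b-1|$. It raises the edge terms by at most this amount, since each coordinate lies in edge supports of total weight at most $1$. An extra coordinate contributes only the second bracket, and it can be reset to $b=1$.
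\end{proof}

\subsection{Fixed sparsity}\label{sparse}
For $s\ge2$ put
\[
c_s=2\Big(1-\frac1s\Big)^s\big(2-2^{-1/(s-1)}\big)^{s-1}.
\]
Thus $c_2=3/4$. Since $2-2^{-x}\le2^x$, we have $c_s\le4(1-1/s)^s\le(4/e)e^{-1/(2s)}$. The next theorem therefore shows that the sparsity in Theorem \ref{lower} must be at least of order $1/\epsilon$, unless NP has randomized polynomial time algorithms. Its proof transforms the solution of a linear program by a kernel before rounding, a method used for min-sum covering problems in \cite{BBFT21}.

\begin{theorem}\label{fixed}
Fix $s\ge2$ and $\epsilon>0$. There is a randomized polynomial time algorithm that, given an $s$-sparse $P$, outputs a sampling strategy whose cost, averaged over the random choices of the algorithm, is at most $L^*(P)+c_s+\epsilon$.
\end{theorem}

\begin{proof}
We prove the bound with $5\epsilon$ in place of $\epsilon$, where $\epsilon<1$. Put $w_r=1$ for $r<0$ and $w_r=w_02^{-r/(s-1)}$ for $r\ge0$, where
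\[
w_0=(1-1/s)\big(2-2^{-1/(s-1)}\big).
\]
Then $w_0\le(1-1/s)2^{1/(s-1)}\le1$. Summing geometric series gives
\begin{equation}\label{kernel}
\sum_{r\ge0}2^{-r-1}s(1-w_r)=1,\qquad\sum_{r\ge0}w_r^s=c_s .
\end{equation}

\emph{Guessing the short lengths.} Fix a positive integer $R$ with $2^{-R/2}\le\epsilon$, and take an optimal length vector as in Lemma \ref{formula}. Among the $\lceil R/\epsilon\rceil$ intervals $(\tau,\tau+R]$ with $\tau=0,R,2R,\dots$, one contains $\min_{i\in S}\ell_i$ with probability at most $\epsilon/R$. Raise all lengths in this interval to $\tau+R$. The new vector $\ell'$ has $C(\ell')\le L^*(P)+\epsilon$.

At most $2^\tau$ entries of $\ell'$ are at most $\tau$. The algorithm tries all of the polynomially many possibilities for $\tau$ and these entries, and keeps the best strategy found. We analyze the correct guess. Call the other indices \emph{free}, and let $B$ be $1$ minus the Kraft sum of the guessed entries. If $B=0$, we have found $\ell'$. Otherwise $B\ge2^{-\tau}$.

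\emph{The linear program.} Use variables $\xi_{i,d},y_{\Lambda,d}\ge0$, where $i$ is free, $\Lambda$ is a listed support consisting of free indices, and $\tau+R\le d\le\tau+R+n$. Minimize $\sum_\Lambda P_\Lambda\sum_dd\,y_{\Lambda,d}$ subject to
\[
\sum_{i,d}2^{-d}\xi_{i,d}\le B,\qquad y_{\Lambda,d}\le\sum_{i\in\Lambda}\xi_{i,d},\qquad\sum_dy_{\Lambda,d}=1 .
\]
The optimum is at most the contribution of these supports to $C(\ell')$. Give the free indices independent random lengths, possibly infinite, with
\[
\Pr(\ell_i\le d)=\min\Big\{1,\ s\sum_{d'}\xi_{i,d'}(1-w_{d-d'})\Big\}.
\]
For a support $\Lambda$ in the program, the inequality of arithmetic and geometric means and then convexity give
\[
\Pr\Big(\min_{i\in\Lambda}\ell_i>d\Big)\le\Big(\sum_{d'}y_{\Lambda,d'}w_{d-d'}\Big)^s\le\sum_{d'}y_{\Lambda,d'}w_{d-d'}^s .
\]
(If one of the minima above equals $1$, the left side is zero.) The other supports are served by the guessed indices, exactly as in $\ell'$. Summing over $d\ge0$ and using \eqref{kernel}, we get $\E\,C(\ell)\le L^*(P)+\epsilon+c_s$. Here $C(\ell)$ is defined by \eqref{cost}, although $\ell$ may violate Kraft's inequality.

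\emph{Restoring Kraft's inequality.} Let $Z=B^{-1}\sum_{i\text{ free}}2^{-\ell_i}$. The identity $\E2^{-\ell_i}=\sum_d2^{-d-1}\Pr(\ell_i\le d)$ and \eqref{kernel} give $\E Z\le1$. The terms of $Z$ are independent and at most $2^{-R}$. Hence $\operatorname{Var}Z\le2^{-R}$ and $\E(Z-1)_+\le\epsilon$.

If $Z>2$, add $\lceil\log Z\rceil\le2(Z-1)$ to all free lengths. If $1<Z\le2$, lay out the terms of $Z$ as consecutive arcs on a circle of circumference $Z$. Choose a uniformly placed arc of length $2(Z-1)$, and add $1$ to the length of every index whose arc meets it. In both cases Kraft's inequality now holds, and each length has grown on average by at most $2(Z-1)_++2^{-R}$.

Let $p$ be the distribution of the index of least $\ell_i$ in $S$, before this correction and with ties broken by a fixed order. We have shown that $h(p)\le C(\ell)+2(Z-1)_++2^{-R}$. The algorithm outputs the strategy of Lemma \ref{formula} for a Huffman code of $p$. Its cost is at most $h(p)$, whose mean is at most $L^*(P)+c_s+4\epsilon$.

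Finally, this last step gives a valid strategy of depth less than $n$ whatever lengths are drawn. It is therefore enough to draw them within total variation distance $\epsilon/n$ of the stated distribution. This takes polynomial time and adds at most $\epsilon$ to the cost.
\end{proof}

\section{Examples}\label{Ex}

The tree in \cite{AWZ08} is built by repeatedly merging the two nodes $\Lambda$ with the smallest $q_\Lambda$. At a node with children $\Lambda_1,\Lambda_2$, the search samples $\chi_{\Lambda_1}$ if
\[
q_{\Lambda_1}\log|\Lambda_1|+(1-q_{\Lambda_1})\log|\Lambda_2|\le q_{\Lambda_2}\log|\Lambda_2|+(1-q_{\Lambda_2})\log|\Lambda_1|,
\]
and $\chi_{\Lambda_2}$ otherwise. It moves to the sampled child if the sample is nonzero, and to the other child if not. Our first example shows that this rule is not within any constant of the optimum.

\begin{example}
Let $2\le s<n$ and $X=\chi_S$, where
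\[
P_{\{n\}}=\frac35,\qquad P_{\{1,\dots,s\}}=\frac13,\qquad P_{\{j,\dots,s\}}=\frac1{15(s-1)}\quad(2\le j\le s).
\]
One sample suffices: report $n$ if $x_n\ne0$, and report $s$ otherwise. Algorithm \ref{alg} finds this strategy.

Let $\Gamma_j=\{1,\dots,j\}\cup\{s+1,\dots,n-1\}$ for $1\le j\le s$. Then
\[
q_{\Gamma_j}=q_{\{j\}}=\frac13+\frac{j-1}{15(s-1)},
\]
which increases strictly with $j$ and is at most $2/5$. The merging rule therefore forms $\Gamma_1,\Gamma_2,\dots,\Gamma_s$ in turn, and then the root. At the node $\Gamma_j$ with $j\ge3$, it compares $q_{\Gamma_{j-1}}\log|\Gamma_{j-1}|$ with $(1-q_{\{j\}})\log|\Gamma_{j-1}|$, and so it samples $\chi_{\Gamma_{j-1}}$. The signal with support $\{1,\dots,s\}$ is thus sampled at the root and at each of $\Gamma_s,\dots,\Gamma_2$. The average cost is at least $s/3$.

This contradicts \cite[Theorem 3.6]{AWZ08} whenever $s>3\log n+3$, for instance for $s=16$ and $n=17$. The induction in that paper uses the unconditional probabilities $q_\Lambda$ below the root, where the earlier samples have already changed the distribution.
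\end{example}

The second example shows, without any complexity assumption, that the constant in Theorem \ref{upper} is attained in the limit on $2$-sparse vectors.

\begin{example}
Let $k=4^J$, $L=2J$ and $\rho=1-1/k$. Use coordinates $a_1,\dots,a_k$ and $b_1,\dots,b_{k^2}$. Let $I$ be uniform in $\{1,\dots,k\}$, and let $Y$ be independent of $I$ with $\Pr(Y=j)=\rho^{j-1}/k$ for $j\ge1$. Put $S=\{a_I,b_Y\}$ if $Y\le k^2$, and $S=\{a_I\}$ otherwise. Bisection of the coordinates $a_i$ shows that $L^*(P)\le L$.

After $b_1,\dots,b_{j-1}$ have been chosen, $b_j$ and all the $a_i$ have the same gain $\rho^{j-1}/k$, and no coordinate has more. So Algorithm \ref{alg} may begin with $b_1,\dots,b_{k^2}$. Each of its sets $\Lambda_d$ is an initial segment of the greedy order. If such a set has $Kk\ge1$ elements, then
\[
1-q_{\Lambda_d}\ge\rho^{Kk}-\rho^{k^2}\ge e^{-K}-2K/k-e^{-k}\ge e^{-K}-4K/k .
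\]
Also $1-q_{\Lambda_d}\ge1-K$, since $q_{\{i\}}\le1/k$ for every coordinate $i$. By Lemma \ref{dual}, the cost is at least $L^*(P)+4/e-O(J2^{-J})$.

The greedy probabilities here are essentially geometric, and optimal codes for geometric distributions are Golomb codes \cite{GV75}. The difference $4/e-\log e\approx0.029$ between our constant and that of \cite{CFJ08a} is their limiting redundancy along this sequence.
\end{example}

\section{Conclusion}
For samples that are used only through whether they vanish, and in the absence of cancellation, we have determined how far the optimality of Huffman sampling extends beyond $1$-sparse vectors. One nonzero component can always be located within $4/e$ samples of the optimal average by an efficiently built tree, and no smaller constant is possible unless $\mathrm P=\mathrm{NP}$. For fixed $s\ge2$ we have only bounds on the best constant: it is positive under the same assumption, it is at most $c_s$ if randomization is allowed, and it tends to $4/e$ as $s$ grows. We do not know its exact value, even for $s=2$. Our lower bounds do not apply to procedures that use the full real values of the samples, or to the recovery of the whole vector.

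\end{document}
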